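\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\KLD}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\DeclareMathOperator{\Log}{Log}

\title{Gaussianization Flows Approximate Log-Densities\\ Uniformly and at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussianization flow of depth $L$ alternates orthogonal matrices with coordinatewise maps built from mixtures of $K$ logistic distributions. \citet{meng} proved that these models are universal in the sense of weak convergence when both $K$ and $L$ are unrestricted. We prove a sharp quantitative theorem in the uniform norm of the log-density. For a positive $\beta$-H\"older density on $[0,1]^D$, with $D\ge2$ and any $\beta>0$, the error is $O((W\log W)^{-\beta/D})$, where $W=KL$. The KL divergence is of the order of its square. This holds for every $K\ge2$ and every $L$ above a constant, with one fixed orthogonal matrix and $O(\log W)$ bits per parameter. The rate is optimal at this precision. At bounded depth it is also optimal for real parameters of polynomial size and learned rotations. For Bayesian networks, the exponent depends on the in-degree instead of $D$. As consequences, continuous positive densities on compact sets are approximated uniformly at bounded depth, and also with $K=2$, and maximum likelihood over Gaussianization flows attains the minimax rate with no logarithmic loss.
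\end{abstract}

\section{INTRODUCTION}

Normalizing flows are used because they assign an exact likelihood to every point. A guarantee for a flow architecture should therefore say how close that likelihood can be to the true one, and how large the model has to be. We answer both questions for the \emph{Gaussianization flows} of \citet{meng}, a jointly trainable form of iterative Gaussianization \citep{chen,laparra}. In these models every nonlinearity is an increasing function of one coordinate, and coordinates interact only through orthogonal matrices.

The main theorem of \citet{meng} concerns a continuous density that is bounded below on its compact support. It states that some sequence of layers transforms this density to a standard normal in the limit. The proof follows \citet{chen} and \citet{huber}. It gives weak convergence, which does not control likelihoods, and it bounds neither depth nor width. Later quantitative work has centered on Gaussian distributions. \citet{draxler} show that for Gaussian inputs and random rotations the depth grows linearly with the dimension, and they note the absence of a general KL guarantee. \citet{chenliu} prove stationarity results for a variational version, with a contraction rate for Gaussian targets. \citet{thurin} study rates for the related slice-matching scheme, again with the Gaussian case as the main example. We know of no earlier approximation rate for Gaussianization flows on a smoothness class.

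More is known for other architectures. Coupling flows are universal \citep{teshima}, and three affine couplings suffice in Wasserstein distance \citep{koehler}. \citet{ishikawa} and \citet{aclz} give criteria for universality in total variation. Neural ODEs approximate densities in relative entropy \citep{agr}, and $O(\eps^{-2})$ switches give total variation error $\eps$ when the transport map is sufficiently smooth \citep{gr}. Statistical rates are available for triangular maps \citep{wang} and neural ODEs \citep{marzouk}. These results do not give rates for Gaussianization flows. A Gaussianization flow has no conditioning network and no spare coordinate, its mixture weights are fixed, and its layers do not come with inverses in the same family.

We show that Gaussianization flows nevertheless use their parameters optimally. With $K$ mixture components and $L$ layers, they approximate a $\beta$-H\"older log-density uniformly to within $(W\log W)^{-\beta/D}$, where $W=KL$ (Theorem~\ref{thm:upper}). Only the product matters once $K\ge2$ and $L$ exceeds a constant, and the rotations need not be learned. Theorem~\ref{thm:lower} gives matching lower bounds. Under the hypotheses of \citet{meng} alone, weak convergence improves to uniform convergence of log-densities, with either the depth or the width bounded (Corollary~\ref{cor:universal}). Finally, the maximum likelihood flow is a minimax optimal density estimator (Corollary~\ref{cor:mle}).

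\section{BACKGROUND}

\subsection{Density Estimation with Gaussianization Flows}

Let $D\ge2$, let $\sigma$ be the sigmoid, and let $\Phi$ be the standard normal CDF. A \emph{kernel layer} $\Psi$ of width $K$ acts on coordinate $i$ by
\begin{equation}\label{eq:layer}
t\mapsto\Phi^{-1}\Big(\frac1K\sum_{j=1}^K\sigma\Big(\frac{t-\mu_{ij}}{h_{ij}}\Big)\Big),
\end{equation}
with anchors $\mu_{ij}\in\R$ and bandwidths $h_{ij}>0$. Given orthogonal matrices $R_l$, a Gaussianization flow and its density are
\[
T=\Psi_L\circ R_L\circ\dots\circ\Psi_1\circ R_1,\qquad q_T(x)=\gamma(T(x))\,|\det J_T(x)|,
\]
where $\gamma$ is the standard normal density on $\R^D$. If $X\sim p$, the KL divergence from the law of $T(X)$ to $\gamma$ equals $\KLD{p}{q_T}$.

Throughout, \emph{$R$ is an arbitrary fixed orthogonal matrix with no zero entry}. Almost every orthogonal matrix qualifies. We put $W=KL$ and consider three classes of densities $q_T$, each of width $K$ and depth at most $L$.
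\begin{itemize}
\item $\cG(K,L)$: every $R_l$ equals $R$. There are at most $2DW$ parameters.
\item $\cG_A(K,L)$: in addition, anchors and bandwidths lie in $W^{-A}\Z\cap[-W^A,W^A]$. Each parameter takes $O(\log W)$ bits, so $\log|\cG_A(K,L)|=O(W\log W)$.
\item $\mathcal F_A(K,L)$: the $R_l$ are arbitrary orthogonal matrices, and the other parameters are real numbers with $|\mu_{ij}|,h_{ij},1/h_{ij}\le W^A$.
\end{itemize}

\subsection{Smooth Target Densities}

For $\beta>0$ let $k=\lceil\beta\rceil-1$. The norm $\|f\|_{C^\beta}$ is the largest of the sup norms of the derivatives of order at most $k$ and the $(\beta-k)$-H\"older seminorms of the derivatives of order $k$. Let $Q=[0,1]^D$, $2\le d\le D$ and $M>1$. The class $\cP(\beta,d,M)$ consists of the densities on $Q$ of the form
\begin{equation}\label{eq:class}
p(x)=\prod_{i=1}^D f_i(x_{\mathrm{pa}(i)},x_i),\qquad \mathrm{pa}(i)\subset\{1,\dots,i-1\},\quad|\mathrm{pa}(i)|\le d-1.
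\end{equation}
Here $f_i$ is a conditional density of $x_i\in[0,1]$ that extends to the whole Euclidean space with $f_i\ge1/M$ and $\|f_i\|_{C^\beta}\le M$.

For $d=D$ the factorization is no restriction: every positive $C^\beta$ density on $Q$ lies in $\cP(\beta,D,M)$ for some $M$. Smaller $d$ describes Bayesian networks of bounded in-degree. For example, Markov chains have $d=2$.

\section{METHOD}

We do not reduce the loss one layer at a time. Instead we make the layers jointly carry out the transform of \citet{rosenblatt}, which replaces each coordinate by its conditional CDF. This section describes the two main constructions and then states the results. All proofs are in Appendix~\ref{app}.

\subsection{Building Shears from Kernel Layers}

When all anchors lie far to the right of the data, a rescaled kernel layer is close to a log-sum-exp function with $K$ terms. In particular it can imitate $\varphi=\mathrm{id}+\delta g$, where $g$ is such a function and $\delta$ is small. Suppose that we can already add a function $v$ of the other coordinates to a coordinate $y$. Then
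\[
y\mapsto\delta^{-1}\big(\varphi(\delta y+v)-v\big)=y+g(v+\delta y)
\]
nearly adds $g(v)$ to $y$. Thus the available shears are closed under composition with $g$, and $y$ serves as its own workspace. Composing many maps $\varphi$ adds up their profiles $g$, which is why depth and width are interchangeable.

From this we obtain products, logarithms, rapidly oscillating functions, and lookup tables with $n$ entries, all in $O(n/K)$ layers. Such tables can describe a H\"older function on a grid with $n\log n$ cells. For this last step we use the difference coding of \citet{kt} and the caching idea of \citet{yarotsky}; see also \citet{nagler} for ReLU networks. Extracting the identity and the square from a smooth activation by rescaling is a standard device \citep{kidger}.

\subsection{Building Conditional CDF Layers}

Shears preserve volume, so they are not enough. If one coordinate $u$ is idle, we can shrink it, write $G(y)$ into it, erase $y$ using $G^{-1}$, and swap. This applies an increasing map $G$ to $y$. It is the uncomputation of \citet{bennett}, combined with a shrinking step like that of \citet{koehler}.

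The last conditional CDF $H(u,y)$ may depend on every coordinate, and then none is idle. Discretizing $u$ frees it, but produces a wrong Jacobian between the cells. A uniform bound cannot ignore that region. We remove the error by conjugation. Let $\tilde H$ be a version of $H$ that is correct on a family of very short $u$-intervals and uncontrolled between them. The map
\[
y\mapsto\tilde H^{-1}\big(\tilde H(y)+t(u)\big)
\]
is exactly the identity wherever $t(u)=0$. We use two interlaced families of intervals, with shifts $t$ that are supported on them and sum to a constant. The two conjugations then telescope. The total shift carries $y$ to a region where $H^{-1}$ is the identity, so only $H$ remains.

\subsection{Gaussianization Flows are Uniform Approximators}

\begin{theorem}\label{thm:upper}
Let $2\le d\le D$ and $\beta>0$. There are integers $L_0$ and $A$, depending only on $D$, $\beta$ and $R$, with the following property. For each $M>1$ there is a constant $C$ such that, for all $K\ge2$, $L\ge L_0$ and $p\in\cP(\beta,d,M)$, some $q\in\cG_A(K,L)$ satisfies
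\[
\sup_{x\in Q}|\log p(x)-\log q(x)|\le C\,(W\log W)^{-\beta/d},\qquad
\KLD{p}{q}\le C\,(W\log W)^{-2\beta/d}.
\]
\end{theorem}

Since $L_0$ does not depend on $M$, smoothness can be dropped if no rate is required.

\begin{corollary}\label{cor:universal}
There is $L_0$, depending only on $D$ and $R$, such that the following holds whenever $K_k\ge2$, $L_k\ge L_0$ and $K_kL_k\to\infty$. Let $p$ be a density supported on a compact set $\cX\subset\R^D$, continuous and positive on $\cX$. Then there are $q_k\in\cG(K_k,L_k)$ with
\[
\sup_{x\in\cX}|\log p(x)-\log q_k(x)|\to0.
\]
For an arbitrary density $p$ on $\R^D$, there are $q_k\in\cG(K_k,L_k)$ with $\|p-q_k\|_{L^1}\to0$.
\end{corollary}

The first statement has the hypotheses used by \citet{meng}. It implies that the transformed data converge to $\gamma$ in KL divergence, hence in total variation and weakly. Continuity and positivity on $\cX$ are also necessary for it, because each $\log q_k$ is continuous. One may take $K_k=2$ for all $k$, or $L_k=L_0$ for all $k$. Unlike the greedy flows of \citet{meng}, our flows for different $k$ are not initial segments of one another.

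\subsection{The Rate is Optimal}

\begin{theorem}\label{thm:lower}
Fix $2\le d\le D$, $\beta>0$, $M>1$ and $A\ge1$. There is $c>0$ such that, for all $K\ge2$ and $L\ge1$,
\[
\sup_{p\in\cP(\beta,d,M)}\ \inf_{q\in\mathcal C}\ \sup_Q|\log p-\log q|\ge c\,\eps,\qquad
\sup_{p\in\cP(\beta,d,M)}\ \inf_{q\in\mathcal C}\ \KLD{p}{q}\ge c\,\eps^2
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $\mathcal C=\cG_A(K,L)$ and $\eps=(W\log W)^{-\beta/d}$;
\item[(b)] $\mathcal C=\mathcal F_A(K,L)$ and $\eps=(LW\log W)^{-\beta/d}$.
\end{enumerate}
\end{theorem}

By (a), both bounds of Theorem~\ref{thm:upper} are sharp for all $K\ge2$ and $L\ge L_0$, including the logarithm. The proof is the usual entropy argument, so it applies to every model described by $O(W\log W)$ bits. By (b), learned rotations and real parameters of polynomial size gain at most a constant factor at bounded depth.

\subsection{Maximum Likelihood is Minimax Optimal}

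Write $d_H^2(p,q)=1-\int\sqrt{pq}$ for the squared Hellinger distance.

\begin{corollary}\label{cor:mle}
Take $L_0$ and $A$ from Theorem~\ref{thm:upper}. Given $N$ independent samples from $p$, choose any $K\ge2$ and $L\ge L_0$ with $W\log W\asymp N^{d/(2\beta+d)}$. Let $\hat q$ maximize the likelihood over $\cG_A(K,L)$. Then
\[
\sup_{p\in\cP(\beta,d,M)}\mathbb E\,d_H^2(p,\hat q)\le C\,N^{-2\beta/(2\beta+d)}.
\]
No estimator has a worst-case risk of smaller order.
\end{corollary}

The estimator is not given the parent sets in \eqref{eq:class}.

\section{CONCLUSION}

We determined the worst-case approximation error of Gaussianization flows with logarithmic precision on H\"older densities, in the uniform norm of the log-density and in KL divergence. Two anchors per layer suffice, a bounded number of layers also suffices, and one fixed rotation is enough in either case.

The results concern expressivity and the global maximizer of the likelihood. They do not address gradient training, and we report no experiments. The constants $L_0$, $A$ and $C$ are large and depend on $D$ even when $d$ is small. Individual layers have condition numbers polynomial in $W$. The case $K=1$ is not covered. For real parameters and growing depth, a factor $L^{\beta/d}$ separates the uniform bounds in Theorem~\ref{thm:upper} and Theorem~\ref{thm:lower}(b).

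\appendix
\section{PROOFS}\label{app}

\subsection{Kernel Layers Realize Shears}

\paragraph{Conventions.}
In the proof of Theorem~\ref{thm:upper}, every object is a family indexed by a size $n$, a width $2\le K\le n$ and a target $p\in\cP(\beta,d,M)$. An object is \emph{fixed} if it does not depend on this index. Statements hold for all large $n$, uniformly in $K$ and $p$. The threshold for $n$ and the constants $C,c$ may depend on $M$. Exponents of $n$, and the constants in the size bounds $O(n)$ and $O(n/K)$, never do. They are determined by $D,\beta,R$, the requested accuracy, and the corresponding exponents and constants in the hypotheses. Note that a constant depending on $M$ is at most $n$ for large $n$.

A number is \emph{polynomial} if its modulus is at most $n^\kappa$ for some $\kappa$. A \emph{scale} is a positive number $a$ such that $a$ and $1/a$ are polynomial. A \emph{box} is a set $[-n^B,n^B]^k$, and $\|\cdot\|_B$ is the $C^1$ norm on it. Borrowing a term from \citet{colombeau}, we call a smooth map \emph{moderate} if it and each of its derivatives are polynomially bounded on each box. Sums, products, compositions and derivatives of moderate maps are moderate. We call $f$ a \emph{limit} of a class if $f$ is moderate and, for all $B$ and $s$, some $g$ in the class has $\|f-g\|_B\le n^{-s}$. A limit ``as $\delta\to0$'' means that $\delta=n^{-\kappa}$ with $\kappa$ large in terms of $B$ and $s$.

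A \emph{scaled layer} is a map $x\mapsto\lambda\Psi(Rx)+b$, with $\Psi$ a kernel layer of width $K$, a scalar $\lambda>0$ and $b\in\R^D$. Let $U:\R^D\to\R^D$ be polynomially bounded in $C^2$ on each box. We call $U$ \emph{realizable} if for all $B,s$ there are $\kappa$ and a composition $\tilde U$ of $O(n/K)$ scaled layers such that
\begin{itemize}
\item[(i)] all $|\mu_{ij}|$, $h_{ij}^{\pm1}$, $\lambda^{\pm1}$ and $|b|$ are at most $n^\kappa$;
\item[(ii)] $\|\tilde U-U\|_B\le n^{-s}$, and this stays true when each anchor and bandwidth is changed by at most $n^{-2\kappa}$.
\end{itemize}
Limits of realizable maps are realizable. So is the composition of two realizable maps $U$ and $V$. Indeed, by the chain rule, for each $B$ there are $B'$ and $\kappa$ with
\begin{equation}\label{eq:comp}
\|\tilde V\circ\tilde U-V\circ U\|_B\le n^\kappa\big(\|\tilde U-U\|_B+\|\tilde V-V\|_{B'}\big)
\quad\text{whenever }\|\tilde U-U\|_B\le1.
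\end{equation}
This estimate is pointwise, so it can also be applied on subsets of boxes. We use these closure rules only a bounded number of times. The one long composition is estimated directly in Lemma~\ref{lem:shear}.

\begin{lemma}[Log-sum-exp layers]\label{lem:lse}
Let $c$ and $a_{ij}$ be scales and let $b_{ij}$ be polynomial, with a common exponent. Let $\epsilon_i=\pm1$, and put
\begin{equation}\label{eq:ell}
\ell_i(t)=\epsilon_i\,c\log\sum_j\exp(\epsilon_ia_{ij}t+b_{ij}),
\end{equation}
with at most $K$ terms. Then $x\mapsto(\ell_i((Rx)_i))_{i\le D}$ is realizable with one scaled layer.
\end{lemma}

\begin{proof}
Let $\psi=\Phi^{-1}\circ\sigma$. Then $\psi'=\rho\circ\psi$, where $\rho(z)=\Phi(z)\Phi(-z)/\Phi'(z)$ is even. For $z\ge0$ we have $\Phi(-z)/\Phi'(z)=\int_0^\infty e^{-zv-v^2/2}\ud v$. This gives $\rho(z)\asymp(1+|z|)^{-1}$ and $|\rho'(z)|\le C(1+|z|)^{-2}$. Hence $(1+|\psi(t)|)^2\asymp1+|t|$, and
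\begin{equation}\label{eq:psi}
\psi'(t)\asymp(1+|t|)^{-1/2},\qquad|(\log\psi')'(t)|=|\rho'(\psi(t))|\le\frac{C}{1+|t|}.
\end{equation}
Drop the index $i$ and put $t_j=(t-\mu_j)/h_j$. The map \eqref{eq:layer} equals $\psi(\Lambda)$, where
\begin{equation}\label{eq:Lambda}
\Lambda=\log\sum_j\sigma(t_j)-\log\sum_j\sigma(-t_j).
\end{equation}
The first and second partial derivatives of $\Lambda$ in the $t_j$ are bounded, and so are $\psi'$ and $\psi''$. Near parameters satisfying (i), the layer is therefore polynomially Lipschitz in its parameters for the norm $\|\cdot\|_B$. This gives the perturbation requirement in (ii).

We may assume that there are exactly $K$ terms, by repeating a term and lowering its offset by the logarithm of its multiplicity. Suppose $\epsilon=1$, and put $w=\ell/c$. Take $h_j=1/a_j$ and $\mu_j=(\tau-b_j)/a_j$, where $\tau$ is a large power of $n$. Then $t_j=a_jt+b_j-\tau$. As $v\to-\infty$, both $\log\sigma(v)-v$ and $\log\sigma(-v)$ are $O(e^v)$, together with their derivatives. With $t_*=-\tau-\log K$, we get $\|\Lambda-t_*-w\|_B\le e^{-\tau/2}$. By \eqref{eq:psi},
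\[
\Big\|\frac{\psi(\Lambda)-\psi(t_*)}{\psi'(t_*)}-w\Big\|_B\le\frac{n^\kappa}{\tau},
\]
with $\kappa$ independent of $\tau$. Take $\lambda=c/\psi'(t_*)$, which is the same for all coordinates, and the offset $-\lambda\psi(t_*)$. If $\epsilon=-1$, negate the anchors and the offset of that coordinate. Negating the anchors turns $\Psi(t)$ into $-\Psi(-t)$.
\end{proof}

The next lemma is a standard controllability argument. For explicit factorizations of this kind with the Fourier matrix, see \citet{huhtanen}.

\begin{lemma}[One rotation suffices]\label{lem:linear}
The following maps are realizable with a bounded number of scaled layers: $R^{-1}$; each fixed matrix of positive determinant; diagonal matrices of scales; polynomial translations; and a map of the form \eqref{eq:ell} applied to one coordinate.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the semigroup generated by the matrices $\Delta R$, with $\Delta$ positive diagonal. Each fixed element of $\Sigma$ is realizable by Lemma~\ref{lem:lse}, using one-term sums. Let $\Gamma$ be the closure of $\Sigma$ in $GL_D(\R)$. By compactness, $R^k\to I$ along some sequence $k\to\infty$. So $\Gamma$ contains $R^{-1}$ and every $\Delta$, and it is a closed subgroup.

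Let $E_{ij}$ be the matrix units. The Lie algebra of $\Gamma$ contains the diagonal matrices and $RE_{11}R^{-1}$, which has no zero entry. Commutation with a generic diagonal matrix has distinct nonzero eigenvalues on the $E_{ij}$, $i\ne j$. The Lie algebra therefore contains every $E_{ij}$, and $\Gamma$ contains all matrices of positive determinant.

Choose $g_1,\dots,g_{D^2}\in\Gamma$ so that the $g_kE_{11}g_k^{-1}$ are the idempotents $E_{ii}$ and $E_{ii}+E_{ij}$, $i\ne j$. These form a basis. Hence $t\mapsto\prod_kg_ke^{t_kE_{11}}g_k^{-1}$ has an invertible differential at $0$. This map has the form $B_0\prod_k(e^{t_kE_{11}}R\,B_k)$ with $B_k\in\Gamma$. The differential stays invertible when the $B_k$ are replaced by nearby elements of $\Sigma$. So $\Sigma$ contains a nonempty open set $O$. For $g\in\Gamma$, the open set $O^{-1}g\subset\Gamma$ meets $\Sigma$, whence $g\in\Sigma$. Thus $\Sigma=\Gamma$.

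The last three kinds of map are obtained by composing Lemma~\ref{lem:lse} with $R^{-1}$. A coordinate is left unchanged by the one-term sum $c\log\exp(t/c)$.
\end{proof}

Let $\cS_i$ be the set of moderate functions $v$ of the coordinates other than $x_i$ such that both shears $x_i\leftarrow x_i\pm v$ are realizable. It is closed under sums and limits. Conjugation by a diagonal matrix shows that it is closed under multiplication by scales. Every polynomial number is a difference of two scales, so the same holds for these numbers. By Lemma~\ref{lem:linear}, $\cS_i$ contains the affine functions with polynomial coefficients.

Call a moderate $f:\R^k\to\R$ \emph{computable} if $f(v_1,\dots,v_k)\in\cS_i$ for all $i$ and all $v_1,\dots,v_k\in\cS_i$. Computable functions include the affine functions with polynomial coefficients. They are closed under composition and limits. They are closed under partial derivatives, which are limits of difference quotients.

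\begin{lemma}[Sums of log-sum-exp functions]\label{lem:shear}
Let $g=g_1+\dots+g_k$ with $k=O(n/K)$. Suppose each $g_l(t)=\log\sum_j\exp(a_{lj}t+b_{lj})$ has at most $K$ terms, and the real coefficients are polynomial with a common exponent. Then $g$ is computable.
\end{lemma}

\begin{proof}
The derivatives of $g_l$ are cumulants of a distribution on the $a_{lj}$, so $g$ is moderate. Fix a sign. For small $\delta$, the map
\[
\varphi_l(t)=t\pm\delta g_l(t)=\pm\delta\log\sum_j\exp\big(\pm(\delta^{-1}\pm a_{lj})t+b_{lj}\big)
\]
has the form \eqref{eq:ell}. Take $\delta$ so small that $|\varphi_l(0)|$, $|\varphi_l'-1|$ and $|\varphi_l''|$ are at most $n^{-2}$ everywhere. Since $k=O(n)$, all compositions of consecutive $\varphi_l$ have first derivative in $[1/2,2]$, bounded second derivative and bounded value at $0$.

Let $\varphi=\varphi_k\circ\dots\circ\varphi_1$ act on $x_i$. By Lemma~\ref{lem:linear}, each factor can be approximated in $\|\cdot\|_{B+1}$ to within any fixed power $\eta\le n^{-3}$ of $1/n$, using a bounded number of scaled layers. This is uniform in $l$ and tolerates the perturbations in (ii). The position errors $e_l$ satisfy $e_l\le(1+n^{-2})e_{l-1}+\eta$, so they are $O(n\eta)$. Each Jacobian factor is within $n^{-2}$ of the identity and is perturbed by $O(\eta+n^{-2}e_{l-1})=O(\eta)$. The total $C^1$ error is thus $O(n\eta)$, and $x_i\leftarrow\varphi(x_i)$ is realizable.

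Put $\rho=\varphi-\mathrm{id}\mp\delta g$. Let $t_l$ be the image of $t$ under the first $l$ factors. Then
\[
\varphi(t)=t\pm\delta\sum_lg_l(t_{l-1}),\qquad\varphi'(t)=\prod_l\big(1\pm\delta g_l'(t_{l-1})\big).
\]
On any box $|t_l-t|\le\delta n^\kappa$, so $\|\rho\|_B\le\delta^2n^{\kappa'}$, with exponents independent of $\delta$. For $v\in\cS_i$, the map
\[
x_i\leftarrow\delta^{-1}\big(\varphi(\delta x_i+v)-v\big)=x_i\pm g(v+\delta x_i)+\delta^{-1}\rho(v+\delta x_i)
\]
is a composition of five realizable maps. Its limit as $\delta\to0$ is the shear by $\pm g(v)$.
\end{proof}

Since $K\ge2$, the function $\mathrm{sp}(t)=\log(1+e^t)$ and its derivative $\sigma$ are computable. So is $t^2$, the limit of $2\delta^{-2}\log\cosh(\delta t)$. By polarization, \emph{products of computable functions are computable}.

\subsection{Shears Evaluate H\"older Functions}

Fix a smooth $\chi\ge0$ supported in $[-3/4,3/4]$ with $\sum_{j\in\Z}\chi(t-j)=1$. Then $\chi=1$ on $[-1/4,1/4]$. For a parity $c\in\{0,1\}$, put $\chi_c(t)=\sum_{j\equiv c}\chi(t-j)$, where congruences are modulo $2$. Fix a smooth staircase $S_c$ such that $S_c(t)-t$ is $2$-periodic and
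\[
S_c(t)=j\quad\text{whenever }j\equiv c\text{ and }|t-j|\le3/4.
\]

\begin{lemma}[Basic operations]\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] Let $j$ range over a set of $O(n)$ consecutive integers of polynomial size, and let the $c_j$ be polynomial with a common exponent. Some computable function, called a table, takes the value $c_j$ at each $j$.
\item[(b)] A smooth $g$ supported in $[-2\sqrt n,2\sqrt n]$ is computable if, for each $k\ge0$, $\|g^{(k)}\|_\infty\le n$ for large $n$.
\item[(c)] Each fixed smooth $2$-periodic function is computable. In particular, so are $\chi_c$ and $S_c$.
\item[(d)] For each $\kappa$, some computable function $\Log$ equals $\log$ on $[n^{-\kappa},n^\kappa]$. Its derivative equals $1/t$ there.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $k\le K-1$ polynomial points $t_1,\dots,t_k$ with $t_{j+1}-t_j\ge1/2$. We have
\[
\sum_{j\le k}\mathrm{sp}(4n(t-t_j))=\log\sum_{I\subset\{1,\dots,k\}}\exp\Big(4n\sum_{j\in I}(t-t_j)\Big).
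\]
If $I$ is not an initial segment, its term is at most $e^{-2n}$ times the term of the initial segment of the same size. All such terms together form a fraction at most $2^ke^{-2n}\le e^{-n}$ of the sum. Deleting them changes the function and its derivative by $O(n^2e^{-n})$, and leaves $k+1\le K$ terms. Splitting into $O(n/K)$ groups and applying Lemma~\ref{lem:shear}, we see that such a sum over $O(n)$ points is computable.

In particular, $\sum_j\mathrm{sp}(4n(t-j+\frac12)+\delta c_j)$ is computable for $\delta=0$ and for small $\delta$. A difference quotient in $\delta$ shows that $\sum_jc_j\sigma(4n(t-j+\frac12))$ is computable. By summation by parts, so is $\sum_jc_j\pi_j$, where
\[
\pi_j(t)=\sigma\big(4n(t-j+\tfrac12)\big)-\sigma\big(4n(t-j-\tfrac12)\big).
\]
The $\pi_j$ are positive, $\sum_{j\in\Z}\pi_j=1$, and $\pi_j(j)\ge3/4$. The matrix $(\pi_j(i))_{i,j}$ is therefore diagonally dominant, and its inverse has $\ell^\infty$ norm at most $2$. So any polynomial values can be interpolated exactly.

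(b) Let $m=2\lfloor\sqrt n/2\rfloor$, and let $P_j$ be the Taylor polynomial of $g$ of degree $k$ at $j/m$. Only $O(n)$ of the $P_j$ are nonzero. Expanding them in monomials and using the proof of (a), we see that $g_k(t)=\sum_j\pi_j(mt)P_j(t)$ is computable. Now $g-g_k=\sum_{j\in\Z}\pi_j(mt)(g-P_j)$, and $|\pi_j(v)|+|\pi_j'(v)|\le Cne^{-|v-j|}$. Taylor's theorem bounds the $C^1(\R)$ norm of $g-g_k$ by $C_kn^2m^{1-k}$. Since $k$ is arbitrary, $g$ is a limit of computable functions.

(c) We show by induction on $k$ that each fixed smooth $2$-periodic $\omega$ agrees on $[-m^k,m^k]$ with a computable function. For $k=1$, multiply $\omega$ by a cutoff and use (b). Since $m$ is even,
\[
\omega(t)=\sum_{c=0,1}\chi_c(t/m^k)\;\omega\big(t-m^kS_c(t/m^k)\big).
\]
For $|t|\le m^{k+1}$, the functions $\chi_c$ and $S_c-\mathrm{id}$ are evaluated in $[-m,m]$. Wherever $\chi_c\ne0$, the argument of $\omega$ on the right lies in $[-m^k,m^k]$. This gives the inductive step. Every box is covered for some $k$.

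(d) Fix a smooth $\theta$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put
\[
\Log t=\sum_{|k|\le k_0}\big(\theta(t/m^k)-\theta(t/m^{k+1})\big)\log t.
\]
As a function of $t/m^k$, the $k$th term satisfies (b). The weights telescope to $1$ on $[n^{-\kappa},n^\kappa]$ if $k_0$ is a large enough constant.
\end{proof}

\begin{lemma}[Computable antiderivatives]\label{lem:holder}
Fix $\alpha>0$ and an integer $r\ge1$. Suppose $\|f\|_{C^\alpha(\R^d)}\le C$, where $d\ge2$. There is a computable $G$ with
\[
|\partial_dG-f|\le C'(n\log n)^{-\alpha/d}\quad\text{on }[-r,r]^d.
\]
\end{lemma}

\begin{proof}
Let $J=\lfloor c_0(n\log n)^{1/d}\rfloor$, with $c_0>0$ chosen below. The \emph{nodes} are the $j\in\Z^d$ with $|j|_\infty\le rJ+1$. Write the Taylor polynomial of $f$ of degree $\lceil\alpha\rceil-1$ at $j/J$ in the variable $\xi=Jx-j$. Round its coefficients to $J^{-\alpha}\Z$ and call the result $P_j$. Then $|P_j-f|\le CJ^{-\alpha}$ for $|\xi|_\infty\le2$.

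Let $j^-$ be $j$ with its last entry lowered by one. Integer shifts preserve integer coefficients. Hence $a_j=J^\alpha(P_j-P_{j^-})$ is an integer polynomial in $\xi$, bounded by $C$ on the unit cube. It therefore belongs to a fixed finite set $\mathcal A$, independent of $c_0$. We may assume $|\mathcal A|\ge2$.

A \emph{column} is the set of nodes with given $j_1,\dots,j_{d-1}$. At its lowest node put $F_j=\int_0^{x_d}P_j$, where the integral is in the last variable. Going up the column, put
\begin{equation}\label{eq:rec}
F_j=F_{j^-}+J^{-\alpha-1}\int_0^{\xi_d}a_j(\xi_1,\dots,\xi_{d-1},v)\ud v.
\end{equation}
Then $\partial_dF_j=P_j$, and $|F_j-F_{j^-}|\le CJ^{-\alpha-1}$ for $|\xi|_\infty\le1$. On $[-r,r]^d$, define
\[
G(x)=\sum_jF_j(x)\prod_{l\le d}\chi(Jx_l-j_l).
\]
The terms of $\partial_dG$ in which $F_j$ is differentiated sum to $f+O(J^{-\alpha})$. In the other terms, at most two consecutive nodes in each column contribute, and their values of $\chi'$ sum to zero. These terms total $O(J\cdot J^{-\alpha-1})$. This proves the estimate.

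It remains to extend $G$ to a computable function. Cut each column into runs of length $b=\lfloor\log n/(2\log|\mathcal A|)\rfloor$, the last run possibly shorter. There are at most $CJ^d/\log n$ runs. Choose $c_0$ so that this is at most $n$. The \emph{word} of a run lists the $a_j$ at its nodes after the first, padded arbitrarily to length $b$. There are at most $\sqrt n$ possible words. Let $j^*$ be the first node in the run of $j$. By \eqref{eq:rec}, $F_j-F_{j^*}$ is a polynomial in $Jx-j$ whose coefficients depend only on the word and on the position of $j$ in the run.

We use a bounded number of tables, each with at most $n$ polynomial entries:
\begin{itemize}
\item from $j_d$ to the number of its run within the column and its position in that run; these have $2rJ+3\le n$ entries, since $d\ge2$;
\item from a run to the index of its word and to the coefficients of $F_{j^*}$;
\item from a word and a position to the coefficients of $F_j-F_{j^*}$ in the variable $Jx-j$.
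\end{itemize}
Multi-indices are turned into single indices by affine maps. Combining these tables by sums and products gives a computable $\hat F$ with $\hat F(j,x)=F_j(x)$ at every node. For each parity vector, at most one node contributes at $x$. So on $[-r,r]^d$,
\[
G(x)=\sum_{c\in\{0,1\}^d}\hat F\big(S_{c_1}(Jx_1),\dots,S_{c_d}(Jx_d),x\big)\prod_{l\le d}\chi_{c_l}(Jx_l),
\]
and the right side is computable.
\end{proof}

\subsection{Gaussianization Flows Realize Conditional CDFs}

Put $\eps_n=(n\log n)^{-\beta/d}$. A bar denotes inversion in the last variable, and the subscript $y$ denotes the derivative in that variable.

\begin{lemma}[A computable CDF and its inverse]\label{lem:cdf}
Let $f(x,y)$ be a factor in \eqref{eq:class}. There are a fixed integer $r\ge2$ and a function $H(x,y)$ such that:
\begin{enumerate}
\item[(a)] $c\le H_y\le C$ everywhere, and $H(x,y)=y$ for $|y|\ge r$;
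\item[(b)] for $x$ in the unit cube, $H(x,0)=0$, $H(x,1)=1$, and $|H_y-f|\le C\eps_n$ for $y\in[0,1]$;
\item[(c)] $H$ and $\bar H$ are computable.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $x\in\R^{d-1}$, by adding dummy variables and setting them to zero at the end. Divide $f$ by $\int_0^1f(x,v)\ud v$ and enlarge $M$ accordingly. This does not change $f$ on the unit cube. Now $F^*(x,y)=\int_0^yf(x,v)\ud v$ satisfies $F^*(x,1)=1$ for all $x$, and $|F^*-y|\le M|y|$.

Since $\int^\infty\mathrm dy/y$ diverges, there is a fixed smooth $\zeta:\R\to[0,1]$ that equals $1$ on $[-2,2]$, is supported in some $[-r,r]$, and satisfies $|y\zeta'(y)|\le1/(2M^2)$. Put $Z(x,y)=\zeta(y)\prod_l\zeta(x_l)$. Take $G$ from Lemma~\ref{lem:holder} with $\alpha=\beta$, and define
\begin{gather*}
F(x,y)=G(x,y)-G(x,0)+y\big(1-G(x,1)+G(x,0)\big),\\
H=y+Z\,(F-y),\qquad H^*=y+Z\,(F^*-y).
\end{gather*}
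The function $H$ is computable by Lemma~\ref{lem:basic}(b). Also $|H-H^*|+|H_y-H^*_y|\le C\eps_n$ on $\R^d$. Finally,
\[
H^*_y=1-Z+Zf+Z_y(F^*-y)\in[1/(2M),\,M+1].
\]
This proves (a) and (b).

The inverse $\bar H$ is moderate, by implicit differentiation and the bound $|\bar H-y|\le2r$. Let $\alpha=\min(\beta,1)$. The function $\bar H^*-y$ is supported in $[-r,r]^d$ and is bounded in $C^\alpha$. Apply Lemma~\ref{lem:holder} to it on $[-2r,2r]^d$, differentiate, and multiply by a fixed product cutoff. Since $|\bar H-\bar H^*|\le C\eps_n$, this gives a computable $z_0(x,y)$ with $|z_0-\bar H|\le Cn^{-\alpha/d}$ on $\R^d$.

We refine $z_0$ by Newton's method with a frozen derivative. By Lemma~\ref{lem:basic}(d), the function $a=1/H_y(x,z_0)$ is computable. So are the iterates
\[
z_{k+1}=z_k-a\,\big(H(x,z_k)-y\big)
\]
for each fixed $k$. The errors $e_k=z_k-\bar H$ satisfy
\[
e_{k+1}=\rho_ke_k,\qquad\rho_k=1-a\int_0^1H_y(x,\bar H+te_k)\ud t.
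\]
Comparison with $H^*$ gives $|H_y(x,v)-H_y(x,v')|\le C(|v-v'|^\alpha+\eps_n)$. Let $\vartheta=\alpha^2/(2d)$. By induction, $|\rho_k|\le n^{-\vartheta}$ and $|e_k|\le n^{-\vartheta k}|e_0|\le n^{-\vartheta k}$. On a given box, $|\nabla\rho_k|\le n^\kappa(1+|\nabla e_k|)$ with $\kappa$ independent of $k$. Thus
\[
|\nabla e_{k+1}|\le(n^{-\vartheta}+n^{\kappa-\vartheta k})\,|\nabla e_k|+n^{\kappa-\vartheta k}.
\]
From $k_0=\lceil\kappa/\vartheta\rceil+1$ on, the first factor is at most $2n^{-\vartheta}$, and $\nabla e_{k_0}$ is polynomially bounded. Hence $\|e_k\|_B\le n^{-s}$ after a bounded number of steps. So $\bar H$ is a limit of computable functions.
\end{proof}

In the next two lemmas we write a point of $\R^D$ as $(z,u,y)$. Here $u$ and $y$ are any two coordinates, and $z\in\R^{D-2}$ collects the rest.

\begin{lemma}[Increasing maps with one idle coordinate]\label{lem:idle}
Let $G(z,y)$ and $\bar G(z,y)$ be computable, and let $I$ be an open interval. Suppose that $\bar G(z,G(z,y))=y$ and $n^{-\kappa}\le G_y(z,y)\le n^\kappa$ for all $z$ and all $y\in I$. Then for all $B,s$, some realizable map is within $n^{-s}$ of
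\begin{equation}\label{eq:idle}
(z,u,y)\mapsto(z,u,G(z,y))
\end{equation}
in $C^1$ on $[-n^B,n^B]^D\cap\{y\in I\}$. If $I=\R$, the map \eqref{eq:idle} is realizable.
\end{lemma}

\begin{proof}
Put $\lambda=2n^\kappa$, $a=n^{-2\kappa}/4$ and $\varphi(t)=\log(e^{at}+e^{(1+a)t})$, so that $\varphi'=a+\sigma$. Take $\Log$ equal to $\log$ on $[a,2]$, and let
\[
v(z,y)=\Log(G_y/\lambda-a)-\Log(1+a-G_y/\lambda).
\]
Both $v$ and $\varphi(v)$ are computable, and $\varphi$ has the form \eqref{eq:ell}. Hence $u\leftarrow\lambda\delta^{-1}(\varphi(v+\delta u)-\varphi(v))$ is realizable. So is its limit $u\leftarrow\lambda\varphi'(v)\,u$. For $y\in I$, the multiplier $\lambda\varphi'(v)$ equals $G_y$.

Follow this map by the realizable maps
\[
u\leftarrow\delta u+G(z,y),\qquad y\leftarrow y-\bar G(z,u),\qquad(u,y)\leftarrow(-y/\delta,\,u).
\]
For $y\in I$, the last two coordinates of the result are
\[
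\Big(u\,G_y\int_0^1\bar G_y(z,G+t\delta uG_y)\ud t,\ \ G+\delta uG_y\Big).
\]
This expression is moderate in $(z,u,y,\delta)$, and for $y\in I$ it equals $(u,G)$ at $\delta=0$. Take $\delta$ small.
\end{proof}

\begin{lemma}[No idle coordinate is needed]\label{lem:glue}
Let $H$ be as in Lemma~\ref{lem:cdf}, regarded as a function of $(z,u,y)$. For each $s$, there is a realizable map $(z,u,y)\mapsto(z,u,E(z,u,y))$ with
\[
|E-H|+|E_y-H_y|\le n^{-s}\quad\text{on }[-2,2]^D.
\]
\end{lemma}

\begin{proof}
Let $\nu$ be a large power of $n$, and put $g(z,u,y)=H(z,u,y)-y$. For $c\in\{0,1\}$ and $t=Y/(4r)$, define
\[
G_c(z,Y)=Y+\chi_c(t)\;g\big(z,\ S_c(t)/\nu,\ Y-4rS_c(t)\big).
\]
Define $\bar G_c$ in the same way from $\bar H$. Both are computable. Recall that $g=0$ for $|y|\ge r$ and that $\chi=1$ on $[-1/4,1/4]$. So $G_c(z,\cdot)$ is the identity outside the windows $|Y-4rj|\le r$, $j\equiv c$. Their centers are $8r$ apart, and
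\begin{equation}\label{eq:window}
G_c(z,4rj+y)=4rj+H(z,j/\nu,y)\qquad\text{for }j\equiv c,\ |y|\le7r.
\end{equation}
The same holds with bars. Hence $G_c$ and $\bar G_c$ are mutually inverse on $\R$, and $\partial_YG_c$ lies between positive constants. Neither depends on $u$, so Lemma~\ref{lem:idle} applies to both with $I=\R$.

Put $t_c=2r\chi_c(\nu u)$ and $u_c=S_c(\nu u)/\nu$. Then $t_0+t_1=2r$ and $|u_c-u|\le C/\nu$. The following sequence of updates is realizable:
\begin{gather*}
y\leftarrow y+4rS_c(\nu u),\qquad y\leftarrow G_c(z,y),\qquad y\leftarrow y+t_c,\\
y\leftarrow\bar G_c(z,y),\qquad y\leftarrow y-4rS_c(\nu u).
\end{gather*}
We claim that for $|y|\le3r$ its output is $\Theta(z,u_c,t_c,y)$, where
\[
\Theta(z,u',t,y)=\bar H\big(z,u',H(z,u',y)+t\big).
\]
If $t_c=0$, the updates cancel exactly, whatever the value of $S_c(\nu u)$, and $\Theta=y$ as well. If $t_c\ne0$, then $S_c(\nu u)$ is an integer of parity $c$. The claim then follows from \eqref{eq:window}, because $|H+t_c|\le5r$.

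Perform the sequence for $c=0$, then for $c=1$, and subtract $2r$. For $|y|\le r$, the first sequence has output in $[-r,3r]$. The final output is therefore
\[
E=\Theta\big(z,u_1,t_1,\Theta(z,u_0,t_0,y)\big)-2r.
\]
The right side is a moderate function of $(z,u_0,u_1,t_0,t_1,y)$ that does not depend on $\nu$. The quantities $u_c$ and $t_c$ do not depend on $y$. Replacing $u_0$ and $u_1$ by $u$ thus changes $E$ and $E_y$ by at most $n^\kappa/\nu$, with $\kappa$ independent of $\nu$. After this replacement the expression is
\[
\bar H\big(z,u,H(z,u,y)+2r\big)-2r=H(z,u,y),
\]
since $H+2r\ge r$. Take $\nu=n^{\kappa+s+1}$.
\end{proof}

The $u$-derivative of $E$ need not be close to that of $H$. It does not enter the Jacobian determinant, which is $E_y$.

\subsection{Gaussianization Flows are Uniform Approximators}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\eta=n^{-\lceil2\beta/d\rceil-1}$, so that $\eta\le\eps_n^2$ for large $n$.

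\emph{Step 1: mapping to the uniform distribution.} Let $H_i$ be given by Lemma~\ref{lem:cdf} for the factor $f_i$. On $Q$, put
\[
\tilde p(x)=\prod_i\partial_yH_i(x_{\mathrm{pa}(i)},x_i).
\]
By Lemma~\ref{lem:cdf}(b), $\tilde p$ integrates to exactly one over $Q$, and $|\log\tilde p-\log p|\le C\eps_n$.

Apply Lemma~\ref{lem:glue} with accuracy $\eta/2$ to $y=x_i$, in the order $i=D,D-1,\dots,1$. Call the composition $U$. Each step changes one coordinate, and the parents of $i$ are still unchanged when step $i$ is taken. So $U$ is realizable, and
\[
U(Q)\subset[-\eta/2,1+\eta/2]^D,\qquad|\det J_U-\tilde p|\le C\eta\quad\text{on }Q.
\]

\emph{Step 2: mapping to the logistic distribution.} On $I=(-\eta,1+\eta)$, the functions
\[
G(y)=\Log(y+2\eta)-\Log(1+2\eta-y),\qquad\bar G(t)=(1+4\eta)\sigma(t)-2\eta
\]
satisfy the hypotheses of Lemma~\ref{lem:idle}. Put $V=(G(U_1),\dots,G(U_D))$. Since $(\sigma\circ G)'=(1+4\eta)^{-1}$ on $I$,
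\begin{equation}\label{eq:V}
|\det J_V|\prod_i\sigma'(V_i)=(1+4\eta)^{-D}\det J_U=\tilde p+O(\eta)\quad\text{on }Q.
\end{equation}
The $C^1(Q)$ norm of $V$ is polynomial, and $\sigma'$ is bounded and Lipschitz. So there is $s$ such that the left side of \eqref{eq:V} remains $\tilde p+O(\eta)$ when $V$ is replaced by any $\tilde V$ with $\|\tilde V-V\|_{C^1(Q)}\le n^{-s}$.

Follow $U$ by the maps of Lemma~\ref{lem:idle}, one for each coordinate, and then by $R^{-1}$. With sufficient accuracy, the coordinates not yet treated stay in $I$, so \eqref{eq:comp} applies. We obtain a composition $\tilde U$ of at most $C_0n/K$ scaled layers with $\|R\tilde U-V\|_{C^1(Q)}\le n^{-s}/2$. Its parameters are polynomial, and the bound tolerates the perturbations in (ii). The integer $C_0\ge1$ depends only on $D$, $\beta$ and $R$.

Append a last layer $\Psi\circ R$ with all anchors $0$ and all bandwidths $1$. This $\Psi$ applies $\psi=\Phi^{-1}\circ\sigma$ to each coordinate. With $\tilde V=R\tilde U$, the density of the resulting map is $q=|\det J_{\tilde V}|\prod_i\sigma'(\tilde V_i)$. Thus $q=\tilde p+O(\eta)$ on $Q$.

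\emph{Step 3: removing the scalings and rounding.} An output map $v\mapsto\lambda v+b$ is absorbed exactly into the next kernel layer by
\[
\mu_{ij}\leftarrow(\mu_{ij}-(Rb)_i)/\lambda,\qquad h_{ij}\leftarrow h_{ij}/\lambda.
\]
The last layer has no output map, so we now have a Gaussianization flow. Each layer is modified only by the map immediately before it, so its anchors remain polynomial and its bandwidths remain scales. Rounding the new parameters to any grid of mesh at most $n^{-A}$, with $A$ a large constant, amounts to a perturbation allowed by (ii). In the last layer, the $K$ components of a coordinate are equal and are rounded equally. There the rounding only composes $\tilde V$ with a coordinatewise affine map, which moves it by less than $n^{-s}/2$ in $C^1(Q)$. So $q=\tilde p+O(\eta)$ still holds on $Q$.

\emph{Step 4: the bounds.} Put $w=\log(q/p)$ on $Q$. Since $\tilde p$ is bounded below, $|w|\le C\eps_n$. Since $\tilde p$ has mass one, $\int_Qq\ge1-C\eta$. Therefore
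\[
\KLD{p}{q}=\int_Qp\,(e^w-1-w)+1-\int_Qq\le C\eps_n^2.
\]

Set $L_0=2C_0$. Given $K\ge2$ and $L\ge L_0$, take $n=\lfloor W/L_0\rfloor$. Then $K\le n\le W$, the depth is at most $C_0n/K+1\le L$, and $\eps_n\asymp(W\log W)^{-\beta/d}$. Rounding to $W^{-A}\Z$ gives $q\in\cG_A(K,L)$. This proves the theorem when $W$ exceeds a threshold depending on $M$. Below the threshold, use one layer with anchors $0$ and bandwidths $1$, and enlarge $C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
Take $L_0$ from Theorem~\ref{thm:upper} with $\beta=1$ and $d=D$. A dilation and a translation can be absorbed into the first layer, so assume $\cX\subset Q$. Fix $\eta>0$. By Tietze's theorem, extend $p|_{\cX}$ to a positive continuous function on $Q$. Multiply it by $\exp(-a\operatorname{dist}(x,\cX))$, with $a$ so large that the mass on $Q\setminus\cX$ is at most $\eta$. Approximate the result uniformly by a positive polynomial and normalize. This gives a smooth positive density $p'$ on $Q$ with $|\log p-\log p'|\le3\eta$ on $\cX$.

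The density $p'$ lies in $\cP(1,D,M)$ for some $M$. Theorem~\ref{thm:upper} gives
\[
\limsup_{k\to\infty}\ \inf_{q\in\cG(K_k,L_k)}\ \sup_{\cX}|\log p-\log q|\le3\eta.
\]
Since $\eta$ is arbitrary, the first claim follows. It implies $\KLD{p}{q_k}\to0$, and hence $L^1$ convergence by Pinsker's inequality. The densities covered by the first claim are $L^1$-dense among all densities, which proves the second.
\end{proof}

\subsection{The Approximation and Estimation Rates are Optimal}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the two pseudometrics
\[
\rho_1(q,q')=\sup_Q|\log q-\log q'|,\qquad\rho_2(q,q')=\Big(\tfrac12\int_Q(\sqrt q-\sqrt{q'})^2\Big)^{1/2}.
\]
For probability densities, $\rho_2\le\rho_1$ when $\rho_1\le1$, and $\KLD{p}{q}\ge2\rho_2(p,q)^2$.

Fix a nonzero smooth $b$ supported in $(0,1)^d$ whose integral in the last variable vanishes. For $J\ge3$ and $\omega\in\{0,1\}^{J^d}$, put
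\[
p_\omega(x)=1+aJ^{-\beta}\sum_{j\in\{0,\dots,J-1\}^d}\omega_j\,b\big(J(x_1,\dots,x_d)-j\big).
\]
For a small constant $a>0$ these densities lie in $\cP(\beta,d,M)$, with $f_d=p_\omega$ and all other factors equal to $1$. The Varshamov--Gilbert bound \citep[Lemma~2.9]{tsybakov} gives at least $2^{J^d/8}$ vectors $\omega$ at pairwise Hamming distance at least $J^d/8$. The corresponding $p_\omega$ are $4\delta$-separated in both pseudometrics, where $\delta=cJ^{-\beta}\le1$.

Suppose that $\mathcal C$ has a $\delta$-net for $\rho_1$, contained in $\mathcal C$, with fewer than $2^{J^d/8}$ elements. It is also a $\delta$-net for $\rho_2$. In each pseudometric some $p_\omega$ is then at distance at least $\delta$ from $\mathcal C$. Otherwise two of them would be at distance less than $2\delta$ from the same net point. For (a), use $\mathcal C$ itself as the net, with $J=\lceil C(W\log W)^{1/d}\rceil$.

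For (b), let $F$ be the mixture CDF in \eqref{eq:layer}. In the notation of \eqref{eq:Lambda}, a coordinate of a kernel layer is $\psi(\Lambda)$, and its log-derivative is
\[
\log\psi'(\Lambda)+\log F'-\log F-\log(1-F).
\]
The functions $\log\sigma$ and $\log\sigma'$ are $1$-Lipschitz, and log-sum-exp is $1$-Lipschitz for the sup norm. With \eqref{eq:psi}, this shows that the coordinate and its log-derivative are Lipschitz in $(t_j,\log h_j)_{j\le K}$ with an absolute constant.

In $\mathcal F_A(K,L)$, each layer is therefore $W^C$-Lipschitz, and all intermediate images of $Q$ have norm at most $W^{CL}$. Up to a constant, $\log q_T$ is $-|T|^2/2$ plus the sum of the log-derivatives. Changing one layer at a time shows that $\log q_T|_Q$ is $W^{CL}$-Lipschitz in the parameters, including the matrix entries. There are at most $2DW+D^2L$ parameters. So $\mathcal F_A(K,L)$ has a $\delta$-net of log-cardinality at most $CW(L\log W+\log J)$. This is less than $(J^d/8)\log2$ for $J=\lceil C'(LW\log W)^{1/d}\rceil$ with $C'$ large.
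\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mle}]
The upper bound uses the standard argument for finite models \citep{barron}. For each $q$,
\[
\mathbb E\prod_{k\le N}\sqrt{q(X_k)/p(X_k)}=\big(1-d_H^2(p,q)\big)^N\le e^{-Nd_H^2(p,q)}.
\]
Summing over $q\in\cG_A(K,L)$ gives
\[
\mathbb E\exp\Big(Nd_H^2(p,\hat q)+\tfrac12\sum_k\log\frac{\hat q(X_k)}{p(X_k)}\Big)\le|\cG_A(K,L)|.
\]
Let $q^*$ be the density from Theorem~\ref{thm:upper}. Its likelihood is at most that of $\hat q$, so Jensen's inequality gives
\[
\mathbb E\,d_H^2(p,\hat q)\le\tfrac12\KLD{p}{q^*}+\frac{\log|\cG_A(K,L)|}{N}
\le C(W\log W)^{-2\beta/d}+C\,\frac{W\log W}{N}.
\]
Both terms have order $N^{-2\beta/(2\beta+d)}$.

The lower bound is classical. The separated densities $p_\omega$ above satisfy $\KLD{p_\omega}{p_{\omega'}}\le CJ^{-2\beta}$. Take $J=\lceil C'N^{1/(2\beta+d)}\rceil$ with $C'$ large. By Fano's inequality, any test among them based on $N$ samples errs with average probability at least
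\[
1-\frac{CNJ^{-2\beta}+\log2}{(J^d/8)\log2}\ge\frac12.
\]
Hence every estimator has worst-case risk at least $cJ^{-2\beta}$.
\end{proof}

\end{document}
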